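# Unbounded savings from superposed codeword lengths in zero-error source coding with side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Ramamoorthy compared classical and quantum codes for zero-error function computation with side information. They allowed classical codes of variable length but required quantum codes to have fixed length, and they obtained an exponential quantum advantage. We determine how much this requirement can cost. We allow a codeword to be a superposition of strings from a prefix-free set, and we charge its mean length on the worst input.

For every $\varepsilon>0$ and arbitrarily large $R$, we construct a source coding problem with a uniform source for which such codes have rate at most $1+\varepsilon$. The fixed length quantum rate and both classical rates of this problem lie between $R$ and $R+2$. The statement fails for $\varepsilon=0$. For a single instance the largest saving is exponential, and we find its exponent. There are problems with fixed length quantum rate at least $R$ for which mean length $(\frac12+o(1))\log_2R$ suffices, and the constant $\frac12$ cannot be lowered.

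## I. Introduction

A receiver who holds data correlated with the sender's often needs only a short message to compute a function of both. When no error is tolerated, the message length is governed by a graph that records which of the sender's symbols must be told apart [2], [3]. A classical code colors this graph. A quantum code assigns orthogonal states to adjacent vertices.

Meng and Ramamoorthy [1] studied classical fixed length codes (FLC), classical variable length codes (VLC) and fixed length quantum codes for this task. They left out variable length quantum codes, because measuring where a message ends disturbs it. A prefix-free code can, however, be parsed coherently, without any such measurement [4], [5]. We show that this fourth kind of code can do arbitrarily better than the other three.

### A. Problem formulation

Alice and Bob observe i.i.d. copies of $X$ and $Y$ respectively. The alphabets $\mathcal X,\mathcal Y$ are finite, the joint p.m.f. is $p_{XY}$, and every $x\in\mathcal X$ has positive probability. After one message from Alice, Bob must output $f(X_i,Y_i)$ for $i\in[m]$ with certainty. *Source coding* is the case $f(x,y)=x$. Logarithms are to base 2.

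**Definition 1** (Confusion graphs). Sequences $\mathbf x,\mathbf x'\in\mathcal X^m$ are adjacent in $G^{(m)}$ if some $\mathbf y$ has positive joint probability with both, and $f(x_i,y_i)\ne f(x_i',y_i)$ for some $i$. The *confusion graph* is $G=G^{(1)}$.

Distinct sequences are adjacent in the strong product $G^{\boxtimes m}$ if they are equal or adjacent in every coordinate. They are adjacent in the OR product $G^{\lor m}$ if they are adjacent in some coordinate. We use two facts from [1].

- $G^{\boxtimes m}\subseteq G^{(m)}\subseteq G^{\lor m}$, and $G^{(m)}=G^{\boxtimes m}$ for source coding.
- Bob can decode with zero error if and only if sequences adjacent in $G^{(m)}$ are sent as orthogonal states.

Every graph is the confusion graph of a source coding problem with uniform $X$. One can take $Y$ to be uniform among the singleton $\{X\}$ and the edges containing $X$.

**1) The three settings of [1].** The optimal rates are
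$$R_{\rm FLC}=\inf_m\frac{\log\chi(G^{(m)})}{m},\qquad R_{\rm VLC}=\inf_m\frac{H_\chi(G^{(m)},\mathbf X)}{m},\qquad R_{\rm quantum}=\inf_m\frac{\log\xi(\overline{G^{(m)}})}{m}.$$
Here $\chi$ is the chromatic number, and $H_\chi$ is the least entropy of a proper coloring. The orthogonal rank $\xi(\overline{G^{(m)}})$ is the least dimension of complex unit vectors that are orthogonal on the edges of $G^{(m)}$. With $\chi_f$ the fractional chromatic number, we have [1]
$$\max\{R_{\rm quantum},R_{\rm VLC}\}\le R_{\rm FLC}\le\log\chi_f(G).\tag{1}$$

**2) Quantum variable length code (QVLC) setting.**

**Definition 2.** An $m$-instance QVLC consists of a finite prefix-free set $\mathcal W\subset\{0,1\}^*$ and unit vectors $\phi(\mathbf x)\in\mathbb C^{\mathcal W}$ that are orthogonal on the edges of $G^{(m)}$. The *mean length* of $\phi(\mathbf x)$ is $\langle\phi(\mathbf x)|\Lambda|\phi(\mathbf x)\rangle$, where $\Lambda=\sum_{w\in\mathcal W}|w|\,|w\rangle\langle w|$. The code has *definite lengths* if every $\phi(\mathbf x)$ is an eigenvector of $\Lambda$.

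Let $L_m$ be the infimum, over $m$-instance QVLCs, of the largest mean length of a codeword. The optimal rate is
$$R_{\rm QVLC}=\inf_m L_m/m.$$

Since $L_m$ refers to the worst input, it also bounds the average length under every source distribution.

Concatenation is injective on tuples of words from prefix-free sets, and its image is prefix-free. It therefore acts as an isometry, even after padding with zeros to a common length. Hence QVLCs can be concatenated, and Bob can separate the codewords without measuring their lengths.

**Example 1.** The states $(|0\rangle\pm|10\rangle)/\sqrt2$ are orthogonal and have mean length $3/2$. Measuring the length makes them identical. Their orthogonality comes from a cancellation between strings of different lengths. Our codes rely on such cancellations.

**Remark 1.** Mean length is the cost used in [4], [5]. It counts the expected number of occupied qubit slots. It does not bound the longest string in the superposition, which is the cost used in [6]. If the longest string is charged on the worst input, the optimal rate is again $R_{\rm quantum}$.

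### B. Related work

Briët et al. [7] gave graphs with an exponential gap between classical and entanglement-assisted source coding rates. Meng and Ramamoorthy [1] used them to make $R_{\rm FLC}$ and $R_{\rm VLC}$ exponential in $R_{\rm quantum}$. To our knowledge, no larger separation of these rates has been published. Ciardo and Mottet [8] proved an unbounded gap between quantum and classical chromatic numbers, which concerns a single instance with shared entanglement.

Codes with superposed lengths were developed for compressing a given quantum source [4], [5], [6]. In our problem the states are not given, and only their orthogonality is prescribed.

The closest earlier phenomenon is the exclusion game of Perry, Jain and Oppenheim [9]. Its zero-error quantum messages can have vanishing entropy, although they need a growing number of qubits [10]. That separation is for one instance of a relation with many correct answers. Our bounds concern functions and allow arbitrarily long blocks. Mghirbi and Douglas [11] define Rényi-type graph parameters from states with orthogonality constraints, and show that these can be strictly smaller than the projective rank.

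Our lower bounds use Haemers' rank method [12], [13]. The starting graph is a hypercube version of the low-rank Kneser-type graphs of Golovnev and Haviv [14]. We also use anticommuting matrices as in Tsirelson [15], Krivine's sine transform [16], and sequential state generation [17]. The new step is in Section IV. It turns approximate orthogonality into exact orthogonality at a small cost in mean length, while almost preserving the rank bound.

### C. Contributions and organization

Table I summarizes the results. In both rows $R$ can be arbitrarily large, and the lower bound on $R_{\rm VLC}$ assumes uniform $X$.

*Table I: Advantage of QVLCs.*

| Setting | $R_{\rm FLC},R_{\rm VLC},R_{\rm quantum}$ | Achieved by a QVLC | Converse |
|---|---|---|---|
| Source coding, multiple instances | in $[R,R+2]$ | $R_{\rm QVLC}\le1+\varepsilon$ | $R_{\rm QVLC}>1$ |
| Any problem with the constructed graph, single instance | in $[R,R+2]$ | $L_1\le(\frac12+o(1))\log R$ | $L_1\ge(\frac12-o(1))\log R$ |

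On these problems, fixed length quantum codes save at most two bits per instance over classical codes. The gain of the QVLC holds on every input, so it does not come from a favorable source distribution.

Section II collects the tools. Section III builds codes from matrix representations and introduces the starting graph. Section IV makes approximate representations exact. Section V proves the statements in Table I, and Section VI concludes.

## II. Preliminaries

For a matrix, $\|\cdot\|$ is the operator norm. A real matrix $W$ is an *isometry* if $W^TW=I$.

**Definition 3.** A real matrix $B$ indexed by $V(G)$ *fits* $G$ if its diagonal entries are 1 and $B(x,x')=0$ for distinct non-adjacent $x,x'$. Let $\rho(G)$ be the minimum of $\operatorname{rank}(B)/|V(G)|$ over such matrices.

The following form of the rank bound is proved in Appendix A for completeness.

**Proposition 1.** For every problem with confusion graph $G$, the following hold.

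(a) $R_{\rm quantum}\ge\log(1/\rho(G))$.

(b) If $X$ is uniform, then $R_{\rm VLC}\ge\log(1/\rho(G))$.

(c) If $X$ is uniform, every $m$-instance QVLC with definite lengths has average length at least $m\log(1/\rho(G))$.

We also use three standard facts.

- **(F1)** The entrywise product satisfies $\|A\circ B\|\le\|A\|\|B\|$ and $\operatorname{rank}(A\circ B)\le\operatorname{rank}(A)\operatorname{rank}(B)$, since it is a submatrix of $A\otimes B$.
- **(F2)** If $g,g'$ are jointly Gaussian, centered, with unit variances and correlation $c$, then $\mathbb E[\operatorname{sgn}g\operatorname{sgn}g']=\frac2\pi\arcsin c$.
- **(F3)** Matrix Bernstein inequality [18, Theorem 1.6]. Let $Z_i$ be independent centered $s\times s$ random matrices with $\|Z_i\|\le b$. Suppose that $\sum_i\mathbb EZ_iZ_i^T$ and $\sum_i\mathbb EZ_i^TZ_i$ have norm at most $v$. Then
$$\Pr\Big[\Big\|\sum_iZ_i\Big\|\ge u\Big]\le2s\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$

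## III. Representations with memory

**Definition 4.** An *$\eta$-representation* of $G$ with memory $r$ and $d$ symbols is a family of isometries $W_x\in\mathbb R^{dr\times r}$ such that $\|W_x^TW_{x'}\|\le\eta$ for adjacent $x,x'$. We view $W_x$ as a column of $r\times r$ blocks $K_{x,1},\dots,K_{x,d}$.

A *length function* is a map $\lambda:[d]\to[0,\infty)$ with $\sum_b2^{-\lambda(b)}\le1$. The representation has *cost at most $L$* if some length function satisfies
$$\sum_b\lambda(b)K_{x,b}^TK_{x,b}\preceq LI\quad\text{for all }x.$$

**Lemma 1.** Suppose that $G$ has a $0$-representation with memory $r$ and cost at most $L$. If $G^{(m)}=G^{\boxtimes m}$, or if $r=1$, then $L_m\le mL+\log r+1$.

*Proof.* Let $e_1$ be the first basis vector of $\mathbb R^r$, and define
$$\phi(\mathbf x)=\sum_{\mathbf b\in[d]^m}|\mathbf b\rangle\otimes K_{x_m,b_m}\cdots K_{x_1,b_1}e_1.$$
With $\Phi_i(A)=\sum_bK_{x_i,b}^TAK_{x'_i,b}$, we have
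$$\langle\phi(\mathbf x)|\phi(\mathbf x')\rangle=e_1^T\,\Phi_1(\Phi_2(\cdots\Phi_m(I)\cdots))\,e_1.$$
The matrix $\Phi_i(I)=W_{x_i}^TW_{x_i'}$ is $I$ if $x_i=x_i'$, and it is $0$ if $x_i,x_i'$ are adjacent. So each $\phi(\mathbf x)$ is a unit vector.

For an edge of $G^{\boxtimes m}$, the last coordinate in which the sequences differ makes the inner product zero. If $r=1$, the inner product equals $\prod_iW_{x_i}^TW_{x'_i}$, which vanishes on all edges of $G^{\lor m}$.

By Kraft's inequality, we can label the basis vectors $|\mathbf b\rangle\otimes e_a$ by prefix-free words of length $\lceil\sum_i\lambda(b_i)+\log r\rceil$. Now take $\mathbf x'=\mathbf x$. The mean of $\lambda(b_i)$ in the state $\phi(\mathbf x)$ is
$$e_1^T\,\Phi_1\Big(\cdots\Phi_{i-1}\Big(\sum_b\lambda(b)K_{x_i,b}^TK_{x_i,b}\Big)\cdots\Big)e_1\le L,$$
because the maps $\Phi_j$ are then positive and fix $I$. Summing over $i$ proves the claim. ∎

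**Definition 5.** Let $N\ge4$ and $0<\theta\le1/2$. The vertices of $H_{N,\theta}$ are the vectors in $\{\pm1\}^N$ with an even number of entries $-1$. Two vertices are adjacent if their Hamming distance $d_H$ exceeds $(1-\theta)N$. Put
$$k=\lfloor(1-\theta)N/2\rfloor,\qquad\nu=2^{1-N}\sum_{i=0}^k\binom Ni.$$

**Lemma 2.** The graph $H=H_{N,\theta}$ has the following properties.

(a) $\rho(H)\le\nu\le2e^{-\theta^2N/2}$ and $\chi_f(H)\le2/\nu$.

(b) It has a $\sqrt\theta$-representation with memory $2^N$, two symbols and cost at most $1$.

(c) It has a $\theta$-representation with memory $1$, $N+1$ symbols and cost at most $1+\frac12\log N$.

In (b) and (c), the length function is bounded by $2\log N$.

*Proof.* (a) All distances are even, so
$$B(x,x')=\prod_{j=1}^k\Big(1-\frac{d_H(x,x')}{2j}\Big)$$
fits $H$. Since $d_H(x,x')=(N-x^Tx')/2$, each row agrees with a multilinear polynomial of degree at most $k$ in $x'$. Hence $\rho(H)\le\nu$. Hoeffding's inequality gives the bound on $\nu$.

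For uniform $c\in\{\pm1\}^N$, the vertices within distance $k$ of $c$ form an independent set. This set contains each vertex with probability $\nu/2$, so $\chi_f(H)\le2/\nu$.

(b) Let $\gamma_i=\sigma_z^{\otimes(i-1)}\otimes\sigma_x\otimes I^{\otimes(N-i)}$, where $\sigma_x,\sigma_z$ are Pauli matrices. The $\gamma_i$ are real and symmetric, square to $I$, and anticommute. Thus $\gamma(u)=N^{-1/2}\sum_iu_i\gamma_i$ satisfies $\gamma(u)^2=(u^Tu/N)I$. Set
$$W_x=\frac1{\sqrt2}\begin{pmatrix}I\\ \gamma(x)\end{pmatrix},\qquad\lambda(1)=\lambda(2)=1.$$
These are isometries. Moreover, $W_x^TW_{x'}=\frac12\gamma(x)\gamma(x+x')$ has norm $\sqrt{1-d_H(x,x')/N}$, which is below $\sqrt\theta$ on edges.

(c) Let $W_x$ be the column vector $(1,x/\sqrt N)/\sqrt2$. Then $W_x^TW_{x'}=1-d_H(x,x')/N$, which lies in $[0,\theta)$ on edges. Give the first symbol length $1$ and all others length $1+\log N$. ∎

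## IV. From approximate to exact orthogonality

A *lift* of $H$ is a graph on $V(H)\times\mathcal Z$, for a finite nonempty set $\mathcal Z$, whose edges project to edges of $H$. A lift of a lift is again a lift. Colorings and fractional colorings of $H$ pull back to any lift.

We use the label $z\in\mathcal Z$ to add a small component to $W_x$ that cancels its overlaps. When comparing matrices with different numbers of rows, we pad the shorter one with zero rows.

### A. Lifts that preserve the rank bound

**Lemma 3.** Let $G$ be a lift of $H$, and let $\mathcal K\subseteq\mathbb R^{\mathcal Z}$ be a subspace of codimension at most $\delta|\mathcal Z|$. Suppose that for every ordered adjacent pair $x,x'$ there is a matrix $C_{xx'}$ such that

- $C_{xx'}$ acts as the identity on $\mathcal K$, and
- $C_{xx'}(z,z')\ne0$ only if $(x,z)$ and $(x',z')$ are adjacent.

Then $\rho(G)\le\rho(H)+\delta$.

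*Proof.* Put $C_{xx'}=I$ for all other pairs, and let $B$ fit $H$. The matrix with entries $B(x,x')C_{xx'}(z,z')$ fits $G$. It agrees with $B\otimes I$ on $\mathbb R^{V(H)}\otimes\mathcal K$. Its rank is therefore at most $\operatorname{rank}(B)|\mathcal Z|+\delta|V(H)||\mathcal Z|$. ∎

Both applications use the matrix $I-\mathbf 1\mathbf 1^T$. It has zero diagonal, yet it differs from the identity by a matrix of rank one.

### B. Reducing the error

**Lemma 4.** Let $0<\eta'\le\eta\le1/160$ and $0<\delta<1$. Suppose that $H$ has an $\eta$-representation $W$ with memory $r$ and $d$ symbols. Then some lift $G$ has an $\eta'$-representation $W'$ with memory $r$ and $d'$ symbols such that
$$\rho(G)\le\rho(H)+\delta,\qquad\|W'_{x,z}-W_x\|^2\le80\eta,$$
$$d'=O\Big(\frac{d}{\eta'^2}\log\frac{2dr|V(H)|}{\delta}\Big),\qquad\log|\mathcal Z|\le(d'r)^2.$$

*Proof.* Put $s=dr$ and $\epsilon=40\eta\le1/4$.

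*Step 1: a target matrix for each edge.* Fix an edge $e=\{x,x'\}$. Let $E=W_x^TW_{x'}$ and $F=(W_x\ \ W_{x'})$. Since $F^TF\succeq(1-\eta)I$, the left inverse $F^+=(F^TF)^{-1}F^T$ satisfies $\|F^+\|^2\le2$. Define the symmetric matrices
$$S=-\frac{1-\epsilon/2}{\epsilon}\,(F^+)^T\begin{pmatrix}0&E\\E^T&0\end{pmatrix}F^+,\qquad T_e=\tfrac12I+S.$$
Then $\|S\|\le2\eta/\epsilon=1/20$, and
$$W_x^T\big[(1-\epsilon)I+\epsilon T_e\big]W_{x'}=(1-\epsilon/2)E+\epsilon W_x^TSW_{x'}=0.\tag{2}$$

*Step 2: sign vectors with correlation $T_e$.* Let $\Sigma$ have entries $\sin(\frac\pi2T_e(a,b))$. It is the entrywise sine of $\frac\pi2S$ plus a diagonal matrix.

By (F1) and the power series of the sine, the first summand has norm at most $\sinh(\pi/40)<0.08$. The diagonal matrix has entries $\sin(\pi/4+u)-\sin u$ with $|u|\le\pi/40$, and these lie within $0.16$ of $1/\sqrt2$. Thus $\|\Sigma-I/\sqrt2\|<0.24$, so $0\preceq\Sigma\preceq I$.

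Take independent standard Gaussian vectors $g_0,g_1,\dots,g_q\in\mathbb R^s$, and set
$$h_j=\operatorname{sgn}\big(\Sigma^{1/2}g_0+(I-\Sigma)^{1/2}g_j\big),\qquad j\in[q].$$
Each $h_j$ is uniform on $\{\pm1\}^s$. By (F2), $\mathbb Eh_jh_{j'}^T=T_e$ for $j\ne j'$.

*Step 3: the labels.* Choose
$$\beta=\frac{\delta}{4|V(H)|^2},\qquad q=\Big\lceil\frac2{\beta^2}\Big\rceil,\qquad t=\Big\lceil\frac4{\eta'^2}\ln\frac{4sq^2}{\beta}\Big\rceil,\qquad D=ts.$$
Let $\mathcal Z_0$ consist of all $D\times s$ matrices with entries $\pm D^{-1/2}$, and let
$$\mathcal Z=\{z\in\mathcal Z_0:\|z^Tz-I\|\le\eta'\}.$$
This set does not depend on $e$.

Call $z,z'\in\mathcal Z$ *$e$-compatible* if $\|z^Tz'-T_e\|\le\eta'$. The relation is symmetric. No label is compatible with itself, since $z^Tz$ has diagonal entries $1$ while those of $T_e$ are at most $0.55$. Define $G$ by joining $(x,z)$ and $(x',z')$ when $e=\{x,x'\}$ is an edge and $z,z'$ are $e$-compatible.

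Fix $e$ and draw $D$ independent copies of $(h_1,\dots,h_q)$. Let the rows of $z_j$ be the copies of $h_j^T/\sqrt D$. Each $z_j$ is uniform on $\mathcal Z_0$.

For any $j,j'$, the matrix $Z=h_jh_{j'}^T-\mathbb Eh_jh_{j'}^T$ satisfies $\|Z\|\le2s$, $\mathbb EZZ^T\preceq sI$ and $\mathbb EZ^TZ\preceq sI$. By (F3),
$$\Pr\big[\|z_j^Tz_{j'}-\mathbb Ez_j^Tz_{j'}\|>\eta'\big]\le2se^{-t\eta'^2/4}\le\frac{\beta}{2q^2}.$$
The case $j=j'$ gives $|\mathcal Z|\ge|\mathcal Z_0|/2$. Moreover, with probability at least $1-\beta/2$, all the $z_j$ lie in $\mathcal Z$ and are pairwise $e$-compatible, hence distinct. Call this event good.

*Step 4: the rank bound.* Let $U\subseteq\mathcal Z$ have size at least $\beta|\mathcal Z_0|$. Then
$$\mathbb E\big[\mathbf 1_{\rm good}\cdot|\{j:z_j\in U\}|\big]\ge\beta q-\beta q/2\ge1/\beta.$$
So $U$ contains at least $1/\beta$ pairwise $e$-compatible labels.

Remove such sets from $\mathcal Z$ until fewer than $\beta|\mathcal Z_0|$ labels remain, and make the rest singletons. This partitions $\mathcal Z$ into at most $2\beta|\mathcal Z_0|\le4\beta|\mathcal Z|$ parts. Distinct labels in a part are $e$-compatible.

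Let $J_e(z,z')$ be $1$ if $z,z'$ lie in the same part and $0$ otherwise. Then $I-J_e$ is supported on $e$-compatible pairs. It acts as the identity on $\mathcal K=\bigcap_{e'}\ker J_{e'}$, whose codimension is at most $4\beta|E(H)||\mathcal Z|\le\delta|\mathcal Z|$. Lemma 3 gives $\rho(G)\le\rho(H)+\delta$.

*Step 5: the representation.* For $z\in\mathcal Z$, the matrix $A_z=z(z^Tz)^{-1/2}$ is an isometry with $\|A_z-z\|\le\eta'$. Hence $\|A_z^TA_{z'}-T_e\|\le4\eta'$ for $e$-compatible labels. Define the isometries
$$W'_{x,z}=\begin{pmatrix}\sqrt{1-\epsilon}\,W_x\\ \sqrt\epsilon\,A_zW_x\end{pmatrix}.$$
By (2), on an edge of $G$ we have
$$\|(W'_{x,z})^TW'_{x',z'}\|=\epsilon\|W_x^T(A_z^TA_{z'}-T_e)W_{x'}\|\le4\epsilon\eta'\le\eta'.$$
Also, $\|W'_{x,z}-W_x\|^2=(1-\sqrt{1-\epsilon})^2+\epsilon\le80\eta$. Finally, $d'=(1+t)d$ and $\log|\mathcal Z|\le Ds\le(d'r)^2$. ∎

### C. Removing the error

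**Lemma 5.** Suppose that $H$ has a proper $n$-coloring and an $\eta$-representation $W$ with memory $r$ and $d$ symbols, where $0<\eta\le1/(16nr)$. Let $0<\delta<1$. Then some lift $G$ has a $0$-representation $W'$ with memory $r$ and $d'$ symbols such that
$$\rho(G)\le\rho(H)+\delta,\qquad\|W'_{x,z}-W_x\|^2\le16nr\eta,\qquad\log d'=O\Big(\log\frac{ndr}{\eta\delta}\Big).$$

*Proof.* *Step 1: rounding.* Put $\epsilon=8nr\eta\le1/2$ and $M=\lceil r\sqrt d/\eta\rceil$. Obtain $\widetilde W_x$ by rounding each entry of $\sqrt{1-\epsilon}\,W_x$ to the nearest multiple of $1/M$. The rounding error has norm at most $\eta/2$. Therefore
$$\|\widetilde W_x^T\widetilde W_x-(1-\epsilon)I\|\le2\eta,\qquad\|\widetilde W_x^T\widetilde W_{x'}\|\le3\eta\ \text{ on edges}.\tag{3}$$
On an edge, $M^2\widetilde W_x^T\widetilde W_{x'}$ is thus an integer matrix with entries of absolute value at most $Q=\lfloor3\eta M^2\rfloor$.

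*Step 2: elementary corrections.* Let $\mathcal C$ be the set of tuples $c=(i,j,a,b,\sigma,\ell)$, where $i<j$ are colors, $a,b\in[r]$, $\sigma\in\{\pm1\}$ and $\ell\in[Q]$. Define row vectors
$$u_c(x)=\begin{cases}e_a^T&\text{if $x$ has color }i,\\ \sigma e_b^T&\text{if $x$ has color }j,\\0&\text{otherwise.}\end{cases}$$
For every $x$,
$$M^{-2}\sum_{c}u_c(x)^Tu_c(x)=\kappa I,\qquad\kappa=2Q(n-1)r/M^2\le6nr\eta.$$
By (3) and the choice of $\epsilon$, the matrix $P_x=I-\widetilde W_x^T\widetilde W_x-\kappa I$ is positive semidefinite.

Consider an edge $e=\{x,x'\}$ whose ends have colors $i<j$. A tuple with these colors gives $u_c(x)^Tu_c(x')=\sigma e_ae_b^T$. There are $Q$ such tuples for each position $(a,b)$ and each sign. We can therefore choose $\mathcal C_e\subseteq\mathcal C$ with
$$\widetilde W_x^T\widetilde W_{x'}+M^{-2}\sum_{c\in\mathcal C_e}u_c(x)^Tu_c(x')=0.\tag{4}$$

*Step 3: the lift and its representation.* Let $\mathcal C^+=\mathcal C\cup\{0\}$, $q=\lceil|\mathcal C^+|/\delta\rceil$ and $\mathcal Z=[q]^{\mathcal C^+}$. Join $(x,z)$ and $(x',z')$ when $e=\{x,x'\}$ is an edge and $\{c\in\mathcal C^+:z_c=z'_c\}=\mathcal C_e$. Set
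$$W'_{x,z}=\begin{pmatrix}\widetilde W_x\\ M^{-1}\sum_{c\in\mathcal C}|c,z_c\rangle\,u_c(x)\\ |z_0\rangle\otimes P_x^{1/2}\end{pmatrix}.$$
This is an isometry by the definition of $P_x$. On an edge, the overlaps of the first two parts cancel by (4). The third parts are orthogonal because $z_0\ne z_0'$. So $W'$ is a $0$-representation.

The number of rows is $dr+|\mathcal C|q+qr$. This is a multiple of $r$, and it gives the stated bound on $d'$. Since $\eta\le\epsilon/8$ and $\epsilon\le1/2$,
$$\|W'_{x,z}-W_x\|^2\le\|\widetilde W_x-W_x\|^2+\|I-\widetilde W_x^T\widetilde W_x\|\le(\epsilon+\eta/2)^2+\epsilon+2\eta\le2\epsilon.$$

*Step 4: the rank bound.* Identify $\mathbb R^{\mathcal Z}$ with $\bigotimes_{c\in\mathcal C^+}\mathbb R^q$. Let $J_c$ act as $\mathbf 1\mathbf 1^T$ on factor $c$ and as the identity elsewhere. The matrix
$$\prod_{c\in\mathcal C^+\setminus\mathcal C_e}(I-J_c)$$
is nonzero at $(z,z')$ exactly when the agreement set of $z,z'$ is $\mathcal C_e$. It acts as the identity on $\bigcap_c\ker J_c$, whose codimension is at most $|\mathcal C^+||\mathcal Z|/q\le\delta|\mathcal Z|$. Lemma 3 completes the proof. ∎

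### D. The total cost

**Proposition 2.** There is an absolute constant $C$ such that the following holds for all sufficiently large $N$. Let $H$ have at most $2^N$ vertices, and let $1/N\le\eta\le1/160$. Suppose that $H$ has an $\eta$-representation with memory $r\le2^N$ and $d\le2N$ symbols, of cost at most $L$ under a length function $\lambda_0\le2\log N$.

Then some lift $G$ satisfies $\rho(G)\le\rho(H)+3\cdot2^{-N}$ and has a $0$-representation with memory $r$ and cost at most $L+C\sqrt\eta\log N$.

*Proof.* Call the given representation $W^{(0)}$. We take three lifts, each with $\delta=2^{-N}$.

1. Apply Lemma 4 with $\eta'=N^{-2}$. The resulting $W^{(1)}$ has $d_1=N^{O(1)}$ symbols, and its graph has at most $2^{2^{O(N)}}$ vertices.
2. Apply Lemma 4 to $W^{(1)}$ with $\eta'=2^{-4N}$. The resulting $W^{(2)}$ has $2^{O(N)}$ symbols.
3. The current graph is a lift of $H$, so it is $2^N$-colorable. Apply Lemma 5 with $n=2^N$. The resulting $0$-representation $W$ has $d_3=2^{O(N)}$ symbols.

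The bound on $\rho(G)$ follows. The three steps move each isometry by at most $\sqrt{80\eta}$, $\sqrt{80}/N$ and $4\cdot2^{-N}$ respectively. Comparing each vertex with its projections, we get
$$\|W-W^{(0)}\|=O(\sqrt\eta),\qquad\|W-W^{(1)}\|=O(1/N).\tag{5}$$

Define
$$\lambda(b)=\begin{cases}\lambda_0(b)+\log\frac N{N-2}&\text{if }b\le d,\\ \log(Nd_1)&\text{if }d<b\le d_1,\\ \log(Nd_3)&\text{if }d_1<b\le d_3.\end{cases}$$
Its Kraft sum is at most $(1-2/N)+1/N+1/N=1$.

Fix a vertex and a unit vector $u\in\mathbb R^r$. We bound the mean of $\lambda$ in the state $Wu$ over each range of symbols.

- For $b\le d$, the mean of $\lambda_0$ (extended by zero) differs from its mean in $W^{(0)}u$ by at most $2(\max\lambda_0)\|W-W^{(0)}\|$. This range contributes at most $L+O(\sqrt\eta\log N)+O(1/N)$.
- For $d<b\le d_1$, the vector $W^{(0)}u$ vanishes. By (5), the weight of $Wu$ here is $O(\eta)$. This range contributes $O(\eta\log N)$.
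- For $b>d_1$, the vector $W^{(1)}u$ vanishes. By (5), the weight here is $O(N^{-2})$, while the lengths are $O(N)$. This range contributes $O(1/N)$.

The total is at most $L+O(\sqrt\eta\log N)$. ∎

## V. Analyzing the advantage of QVLCs

Both constructions apply Proposition 2 to $H_{N,\theta}$,with $N$ large and $\theta^2N\ge10$. Let $G$ be the resulting lift, and put $R=\log\frac1{2\nu}$. Since $\nu\ge2(N+1)2^{-N}$, Lemma 2(a) gives
$$\rho(G)\le2\nu,\qquad\chi_f(G)\le2/\nu,\qquad R\ge\tfrac12\theta^2N\log e-2\ge\tfrac12\theta^2N.\tag{6}$$
By Proposition 1 and (1), every problem with confusion graph $G$ and uniform $X$ satisfies
$$R_{\rm FLC},\ R_{\rm VLC},\ R_{\rm quantum}\in[R,R+2].\tag{7}$$
By Proposition 1(c), QVLCs with definite lengths also need at least $R$ qubits per instance on average. Superposition of lengths is therefore essential in both theorems below.

### A. Unbounded advantage in the multiple-instance setting

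**Theorem 1.** For every $\varepsilon>0$ there are arbitrarily large $R$ for which some source coding problem with uniform $X$ satisfies (7) and
$$R_{\rm QVLC}\le1+\varepsilon.$$

*Proof.* Take $\theta=N^{-1/3}$ and the representation in Lemma 2(b), so that $\eta=N^{-1/6}$. Consider a source coding problem with confusion graph $G$ and uniform $X$. By (6), $R\ge N^{1/3}/2$.

Since $G^{(m)}=G^{\boxtimes m}$, Proposition 2 and Lemma 1 give
$$L_m\le m\big(1+CN^{-1/12}\log N\big)+N+1\qquad\text{for all }m.$$
Divide by $m$, let $m\to\infty$, and choose $N$ sufficiently large. ∎

The value $1+\varepsilon$ cannot be replaced by $1$. This follows from the next statement, proved in Appendix B, in which $\vartheta$ is the Lovász number [19].

**Proposition 3.** Every problem satisfies $R_{\rm QVLC}\ge\log\vartheta(\overline G)$. In particular, $R_{\rm QVLC}\le1$ implies $R_{\rm FLC}\le1$.

### B. Exponential advantage in the single-instance setting

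**Theorem 2.** For arbitrarily large $R$ there is a graph $G$ such that every problem with confusion graph $G$ and uniform $X$ satisfies (7) and
$$R_{\rm QVLC}\le L_1\le\tfrac12\log R+2\log\log R+O(1).$$

*Proof.* Take $\theta=(\log N)^{-2}$ and the representation in Lemma 2(c). Proposition 2 gives a $0$-representation with memory $1$ and cost at most $\frac12\log N+1+C$. By Lemma 1, $L_1\le\frac12\log N+O(1)$.

By (6), $R\ge N/(2\log^4N)$. For large $N$ this implies $\log N\le2\log R$, and hence $N\le32R\log^4R$. Substitution proves the claim. ∎

Theorem 2 covers the strong product, the OR product and all intermediate $m$-instance graphs. Its leading constant is optimal for a single instance.

**Theorem 3.** If a single-instance QVLC has all mean lengths at most $L$, then
$$\log\chi(G)\le4^{L+1}\log\big(1+4\sqrt{2L+1}\big).$$
Consequently, for large $R$, every problem with $R_{\rm FLC}\ge R$ satisfies
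$$L_1\ge\tfrac12\log R-\tfrac12\log\log\log R-O(1).$$

*Proof.* Let $\Pi$ project onto the words of length at most $\lceil2L\rceil$. Since the words are prefix-free, its rank $a$ is at most $2^{2L+1}$. By Markov's inequality,
$$\|(I-\Pi)\phi(x)\|^2\le\frac L{2L+1}.$$
For adjacent $x,x'$ we have $\|\phi(x)-\phi(x')\|^2=2$. Hence
$$\|\Pi\phi(x)-\Pi\phi(x')\|^2\ge2-\frac{4L}{2L+1}=\frac2{2L+1}.$$

Put $\zeta=1/(2\sqrt{2L+1})$. By the volume bound, the unit ball of $\mathbb C^a$ has a $\zeta$-net with at most $(1+2/\zeta)^{2a}$ points. Color $x$ by a net point nearest to $\Pi\phi(x)$. Vertices with the same color have projections within distance $2\zeta$, so they are not adjacent. This proves the first bound.

For the second, use $R\le\log\chi(G)$. We may assume $L\le\log R$, in which case $\log(1+4\sqrt{2L+1})=O(\log\log R)$. Take logarithms, and then the infimum over codes. ∎

## VI. Conclusions and future work

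When messages are charged by mean length, the fixed length requirement can cost an unbounded factor in zero-error source coding with side information. This happens even where fixed length quantum codes and classical codes have almost the same rate. For a single instance, the largest fixed length rate compatible with worst-input mean length $L$ has exponential growth rate $4$ in $L$.

Two questions remain. First, Theorem 1 uses the strong product to reuse the encoder's memory. For the OR product we obtain only the exponential gap of Theorem 2, and we do not know whether block coding can make it unbounded. Second, our alphabets have size up to $2^{2^{O(N)}}$. It would be interesting to find small problems on which superposed lengths help.

## Appendix A: Proof of Proposition 1

Let $B$ attain $\rho=\rho(G)$. Then $B^{\otimes m}$ fits $G^{\boxtimes m}$, and hence fits $G^{(m)}$.

Suppose that a set $U\subseteq\mathcal X^m$ is assigned unit vectors in dimension $a$ that are orthogonal on edges. The entrywise product of their Gram matrix with the restriction of $B^{\otimes m}$ to $U$ is the identity. By (F1),
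$$|U|/|\mathcal X|^m\le a\rho^m.\tag{8}$$

(a) Take $U=\mathcal X^m$.

(b) Take $a=1$. Every independent set has probability at most $\rho^m$, so every proper coloring has entropy at least $m\log(1/\rho)$.

(c) Let $a_\ell$ be the number of words of length $\ell$ in $\mathcal W$. By (8), the codeword has length $\ell$ with probability at most $a_\ell\rho^m$. Kraft's inequality gives
$$\mathbb E\,2^{-\ell}\le\rho^m\sum_\ell a_\ell2^{-\ell}\le\rho^m.$$
Jensen's inequality then gives $\mathbb E\,\ell\ge m\log(1/\rho)$. ∎

## Appendix B: Proof of Proposition 3

For a graph $F$, the number $\vartheta(\overline F)$ is the minimum of $\max_x\langle c,v_x\rangle^{-2}$ over real unit vectors $c,v_x$, where the $v_x$ are orthogonal on the edges of $F$.

Take an $m$-instance QVLC with all mean lengths at most $L$, and put $\sigma=2^{-\Lambda}$. Kraft's inequality gives $\operatorname{Tr}\sigma\le1$. Jensen's inequality gives
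$$p_{\mathbf x}:=\langle\phi(\mathbf x)|\sigma|\phi(\mathbf x)\rangle\ge2^{-L}.$$
Under the real inner product $\operatorname{Re}\operatorname{Tr}(A^\dagger A')$, the matrices
$$v_{\mathbf x}=p_{\mathbf x}^{-1/2}|\phi(\mathbf x)\rangle\langle\phi(\mathbf x)|\sigma^{1/2},\qquad c=(\sigma/\operatorname{Tr}\sigma)^{1/2}$$
are unit vectors. The $v_{\mathbf x}$ are orthogonal on edges, and $\langle c,v_{\mathbf x}\rangle^2\ge p_{\mathbf x}$. Thus $\vartheta(\overline{G^{(m)}})\le2^L$. Since $\vartheta(\overline{G^{(m)}})=\vartheta(\overline G)^m$ by [1], the first claim follows.

If $G$ contains an odd cycle $C_n$, then by [19]
$$\vartheta(\overline G)\ge\vartheta(\overline{C_n})=1+\frac1{\cos(\pi/n)}>2.$$
So $R_{\rm QVLC}\le1$ forces $G$ to be bipartite, and then $R_{\rm FLC}\le1$. ∎
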